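# A sharp visit threshold for fusion learning of longitudinal subgroups under a first-gap AR(1) working correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A larger cohort needs more visits per patient if every patient is to be placed in the correct trajectory subgroup. Liu et al. (2021) find such subgroups by concave pairwise fusion, using an AR(1) working correlation whose unit of time is the gap between the first two visits. We determine how many visits $m$ the global minimizer of their criterion needs to recover all $n$ memberships when each subject's own first gap is used. We assume uniform random visit times, Gaussian AR(1) errors, a fixed working parameter, finitely many smooth subgroup curves, comparable subgroup sizes, and $m\to\infty$ with $m\le(\log n)^3$. The threshold is of order
$$(\log n)^{3/2}+\Delta(\log n)^2,$$
where $\Delta$ is the difference between the largest and smallest subgroup proportions. Below it, no tuning parameter works. We find the exact constant when the limiting proportions are unequal, and also for equal sizes under a condition on the endpoints of the curves. For unequal proportions and curves in a fixed spline space, averaging the first $q$ gaps changes the order to $\log n+(\log n)^2/q$. Averaging on the order of $\log n$ gaps is therefore necessary and sufficient to reach the order $\log n$, which no method can improve.

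## 1 Introduction

Patients with Alzheimer's disease decline along different trajectories, and subgroup analysis tries to sort them by trajectory from repeated cognitive scores. Enrolling more patients improves the estimate of each subgroup's curve. It also makes it more likely that someone has an unusual visit schedule or an unusual run of errors. A basic question for any such method is how fast the number of visits $m$ must grow with the number of subjects $n$.

Concave pairwise fusion was introduced by Ma and Huang (2017) and extended to treatment effects by Ma et al. (2019). They show that the oracle estimator, which knows the memberships, is a local minimizer of the penalized criterion. Zhu and Qu (2018) apply pairwise fusion to spline coefficients of longitudinal profiles. Global minimizers have been studied for other fusion criteria by Stokell et al. (2021) and Wang et al. (2022). In Gaussian mixtures of fixed dimension, exact recovery needs a squared separation of order $\log n$; see Ndaoud (2022) for the sharp result. These findings suggest that order $\log n$ visits should suffice.

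The working correlation is usually viewed as a question of efficiency (Liang and Zeger, 1986; Huang et al., 2007; Zhu et al., 2008). Young and Shah (2024) show that a misspecified working model can inflate a variance by an arbitrarily large factor. These papers concern the estimation of regression parameters and curves, rather than of memberships.

Liu et al. (2021) combine fusion, splines and a working correlation. Their Theorem 3 states that the subgroups are recovered as $m\to\infty$, without specifying how $n$ may grow. It assumes random visit times and working matrices with eigenvalues bounded away from zero. The matrix they propose is an unequally spaced AR(1) correlation scaled by the first gap. Under random visit times, this matrix does not satisfy the eigenvalue condition.

In this article, we find how far their recovery result extends to that matrix when the first gap is the subject's own. Under the conditions of Section 4, order $\log n$ visits are never enough. Equal subgroups need order $(\log n)^{3/2}$, and subgroups with unequal limiting proportions need order $(\log n)^2$. To our knowledge, neither threshold has been identified before.

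The two exponents have different causes. Some subjects have a first gap of order $(\log n)/m$. The working model regards their later visits as nearly redundant and gives them a total weight of only order $m/\log n$. A few of their measurements still carry weight of order one, so their noise can reach order $\sqrt{\log n}$. Comparing these two quantities gives the exponent $3/2$. Other subjects have a very short first gap and receive full weight. Keeping the noisiest of them in their subgroup takes a total penalty of order $\log n$. Since the penalty counts pairs, it then pulls subjects toward a larger subgroup with a force of that same order. Comparing $m/\log n$ with $\log n$ gives the exponent $2$.

Section 2 gives the model and Section 3 the estimator. Section 4 states the thresholds, Section 5 evaluates them in an example, and Section 6 discusses their scope. All proofs are in the Supplementary Material.

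## 2 Model

Subject $i$ is observed at times $0<t_{i1}<\dots<t_{im}<1$, with
$$Y_{ij}=\alpha_k(t_{ij})+\varepsilon_{ij},\qquad i\in\mathcal G_k,\quad j=1,\dots,m. \tag{2.1}$$
The sets $\mathcal G_1,\dots,\mathcal G_K$ form an unknown, nonrandom partition of $\{1,\dots,n\}$. We write $n_k=|\mathcal G_k|$ and $n_{\min}=\min_kn_k$. The curves $\alpha_k$ are unknown, and the estimator is not given $K$.

## 3 Estimation

Let $\mathcal S$ be the space of splines of order $r$ with $J\ge1$ equally spaced interior knots, and let $S=J+r$ be its dimension. Let $\boldsymbol X_i$ be the B-spline design matrix of subject $i$. As in the supplement of Liu et al. (2021), the B-splines are multiplied by $S^{1/2}$. Their estimator is a global minimizer of
$$Q(\boldsymbol\gamma;\lambda)=\frac12\sum_{i=1}^n(\boldsymbol Y_i-\boldsymbol X_i\boldsymbol\gamma_i)^T\boldsymbol V_i^{-1}(\boldsymbol Y_i-\boldsymbol X_i\boldsymbol\gamma_i)+\sum_{i<j}p(\|\boldsymbol\gamma_i-\boldsymbol\gamma_j\|_2). \tag{3.1}$$
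Here $p$ is the minimax concave penalty of Zhang (2010):
$$p(x)=\lambda x-\frac{x^2}{2\tau}\quad(x\le\tau\lambda),\qquad p(x)=P:=\frac{\tau\lambda^2}2\quad(x\ge\tau\lambda).$$
Subjects with equal fitted coefficients form a subgroup. The working matrix is
$$\boldsymbol V_i=\big(\rho^{\kappa_i|t_{ij}-t_{ij'}|}\big)_{j,j'},\qquad \kappa_i=\frac{q}{t_{i,q+1}-t_{i1}},\qquad 1\le q\le m-1. \tag{3.2}$$
A constant variance factor in $\boldsymbol V_i$ only rescales $\lambda$ and $\tau$, so we omit it.

The case $q=1$ is the first-gap rule. Liu et al. (2021) define $\kappa$ from the first two time points without saying whether these vary by subject. On a common schedule the distinction disappears, but random visit times provide no common schedule. We use each subject's own first two visits. Each subject then has a pair of adjacent visits at scaled distance one, which is what their estimate of $\rho$ uses. Theorem 3 also treats the common scale $\kappa_i=m$.

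For $q=1$, the smallest eigenvalue of $\boldsymbol V_i$ is at most $1-\rho^{\kappa_i(t_{i3}-t_{i2})}$. This can be arbitrarily small, so their Condition (C5) fails.

We say that the estimator **succeeds** at a sequence $\lambda$ if, with probability tending to one, (3.1) has a unique global minimizer and it has the true partition. That minimizer is then the oracle estimator. The estimator **fails** if, with probability tending to one, there is no $\lambda\ge0$ at which any global minimizer has the true partition. Failure thus covers every data-driven choice of $\lambda$, including BIC and the Calinski–Harabasz index.

## 4 Theoretical properties

All limits are taken as $n\to\infty$, and $L=\log n$.

**Regularity conditions:**

- **(C1)** Each subject's visit times are the order statistics of $m$ independent uniform variables on $[0,1]$. Subjects are independent, $m\to\infty$, and $m\le L^3$.
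- **(C2)** The errors are centered Gaussian and independent of the visit times. They satisfy $\operatorname{Cov}(\varepsilon_{ij},\varepsilon_{ij'})=\sigma^2\phi^{|j-j'|}$ for fixed $\sigma>0$ and $0\le\phi<1$.
- **(C3)** The curves are fixed and distinct, and $r\ge3$. Either (a) $\alpha_k\in C^r[0,1]$ and $J\asymp m^{1/(2r+1)}$, or (b) $J$ is fixed and $\alpha_k\in\mathcal S$.
- **(C4)** The quantities $K\ge2$, $\rho\in(0,1)$ and $\tau>0$ are fixed, and $n_k/n\to\pi_k>0$.

Condition (C1) is the uniform case of the design in Liu et al. (2021), and its range for $m$ contains all our thresholds. Condition (C2) is the error model of their simulations. It allows $\rho=\phi$. Condition (C3)(a) is their recommended order for the number of knots, and (C3)(b) covers their simulated curves.

### 4.1 The first-gap rule

Put
$$\theta=\log(1/\rho),\qquad T=\frac{1-\rho}{1+\rho},\qquad \omega^2=\sigma^2\frac{1+\phi}{1-\phi}.$$
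For $k\ne l$, let $\delta_{kl}=\alpha_l-\alpha_k$, $b_{kl}^2=\int_0^1\delta_{kl}^2$ and $D_{kl}=\omega^2|n_k-n_l|/n_{\min}$. Define
$$s_{kl}^2=\frac{\sigma^2}4\Big[\delta_{kl}(0)^2\{(1+T)^2+T^2+2\phi T(1+T)\}+\delta_{kl}(1)^2\Big],$$
$$\bar s_{kl}=\max\Big\{s_{kl},\ \theta\sigma\|\delta_{kl}\|_\infty\sqrt{(1+\phi)/8}\Big\}.$$
The quantity $s_{kl}$ measures the noise in the first, second and last visits. The other term in $\bar s_{kl}$ bounds the effect of further long gaps. Set
$$\underline m_n=\max_{k<l}\ \frac4{\theta b_{kl}^2}\ \max_{0\le y\le1}\ y\Big\{D_{kl}L^2+s_{kl}\sqrt{2(1-y)}\,L^{3/2}\Big\}, \tag{4.1}$$
and define $\bar m_n$ by the same formula with $\bar s_{kl}$ in place of $s_{kl}$.

**Theorem 1.** *Suppose (C1)–(C4) hold, $q=1$ and $0<\epsilon<1$.*

*(i) If $m\ge(1+\epsilon)\bar m_n$, then for every sufficiently small fixed $\eta>0$ the estimator succeeds at the $\lambda$ given by*
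$$\tau\lambda^2/2=(1+\eta)\,\omega^2L/n_{\min}. \tag{4.2}$$

*(ii) There is a constant $c_0>0$ such that the estimator fails if $m\le\max\{(1-\epsilon)\underline m_n,\ c_0L^{3/2}\}$.*

Both bounds have order $L^{3/2}+\Delta_nL^2$, where $\Delta_n=(\max_kn_k-n_{\min})/n$. The behavior therefore changes when the imbalance reaches order $(\log n)^{-1/2}$.

The term $L^{3/2}$ does not come from the penalty. The proof shows that, when $m\le c_0L^{3/2}$, some subject is closer in its working norm to the true curve of another subgroup than to its own.

The next theorem gives the exact constants.

**Theorem 2.** *Suppose (C1)–(C4) hold and $q=1$. In each case below, the estimator fails if $\limsup m/m_n^*<1$. It succeeds at a suitable $\lambda$ if $\liminf m/m_n^*>1$.*

*(i) If the $\pi_k$ are not all equal, then*
$$m_n^*=\frac{4\omega^2}{\theta\min_k\pi_k}\ \max_{k<l}\frac{|\pi_k-\pi_l|}{b_{kl}^2}\ (\log n)^2.$$

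*(ii) If $\Delta_n=o(L^{-1/2})$ and $\bar s_{kl}=s_{kl}$ for all $k\neq l$, then*
$$m_n^*=\frac4\theta\ \max_{k<l}\frac{s_{kl}}{b_{kl}^2}\ \Big(\frac23\log n\Big)^{3/2}.$$

The condition $\bar s_{kl}=s_{kl}$ holds, for instance, if $|\delta_{kl}|$ is largest at an endpoint and $\theta^2(1+\phi)\le2$.

### 4.2 Averaging several gaps

We now let $q$ depend on $n$.

**Theorem 3.** *Under (C1)–(C4), there are constants $c,C>0$, not depending on $q$, with the following properties.*

*(i) If $m\ge C(JL+L^2/q)$, the estimator succeeds at (4.2) with $\eta=1$. With the common scale $\kappa_i=m$, the same holds if $m\ge CJL$.*

*(ii) If the $\pi_k$ are not all equal and $m\le c(L+L^2/q)$, the estimator fails.*

Under (C3)(b) and unequal proportions, the threshold is therefore of order $L+L^2/q$.

No method can improve on order $L$ uniformly over partitions with the given sizes. To see this, exchange one member of $\mathcal G_1$ with one member of $\mathcal G_2$. This produces $n_1n_2$ partitions whose laws are within Kullback–Leibler divergence $O(m)$ of each other. Fano's inequality then requires $m\ge cL$.

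## 5 Two subgroups example

Take the two-subgroup curves from the simulations of Liu et al. (2021), with time rescaled to $[0,1]$. Their difference is $\delta(t)=\xi(1.5t-0.72t^2)$, where $\xi=1,1.6,4$ in the Close, Middle and Far cases. Take $\sigma=0.5$ and $\rho=\phi=0.3$, and draw the visit times as in (C1).

Then $b_{12}^2=0.31368\,\xi^2$ and $s_{12}=\bar s_{12}=0.195\,\xi$. Theorem 2 gives
$$m_n^*\approx\frac{1.12}{\xi}(\log n)^{3/2}\quad(n_1=n_2),\qquad m_n^*\approx\frac{4.92}{\xi^2}\Big(\frac{\pi_2}{\pi_1}-1\Big)(\log n)^2\quad(\pi_1<\pi_2).$$
For equal subgroups, doubling the separation only halves the required number of visits. These are asymptotic thresholds for random visit times, and they make no prediction about the tables in that paper.

## 6 Conclusions and discussions

The unit of time in a working correlation can change the order of the number of visits needed for subgroup recovery. With subject-specific first gaps and unequal proportions, the recovery result of Liu et al. (2021) extends to $\log n$ up to an explicit multiple of $\sqrt m$, and no further. For a fixed spline space, a common scale or an average of order $\log n$ gaps allows $\log n$ of order $m$.

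Our results concern the global minimizer that defines the estimator, and an ADMM run may return a different stationary point. We treat $\rho$ as fixed rather than estimated. For equal subgroups with $s_{kl}<\bar s_{kl}$, we determine the order of the threshold but not, in general, its constant.

## Supplementary Material

Constants $c,C>0$ may change from line to line and do not depend on $q$. All $o(1)$ terms are uniform over subjects. We write "whp" for "with probability tending to one".

We identify a spline $g$ with its coefficient vector. Let $|g|$ be the Euclidean norm of that vector and $\|g\|$ the $L_2$ norm of $g$. We use the following standard facts (DeVore and Lorentz, 1993; de Boor, 2001). For $g\in\mathcal S$ and $v=0,1,2$,
$$|g|\asymp\|g\|,\qquad \|g'\|\le CJ\|g\|,\qquad \|g^{(v)}\|_\infty\le CJ^{v+1/2}\|g\|. \tag{A.1}$$
There are also $\alpha_k^*\in\mathcal S$ with
$$\|(\alpha_k-\alpha_k^*)^{(v)}\|_\infty\le CJ^{v+1/2}m^{-1/2}. \tag{A.2}$$
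Under (C3)(a), this is the usual error bound $O(J^{v-r})$. Under (C3)(b), take $\alpha_k^*=\alpha_k$. In both cases $J=O(m^{1/7})=O(L^{3/7})$.

### A.1 The working inner product

Let $\boldsymbol f$ be the vector of values of $f$ at the visits of subject $i$. Write $\langle f,g\rangle_i=\boldsymbol f^T\boldsymbol V_i^{-1}\boldsymbol g$, with norm $\|\cdot\|_i$. We use the same notation for $\boldsymbol Y_i$ and $\boldsymbol\varepsilon_i$. Put
$$\mu_i=\theta\kappa_i\ge\theta,\qquad w_i=\min(\mu_i,m).$$
Since $E(t_{i,q+1}-t_{i1})=q/(m+1)$, Markov's inequality gives
$$\Pr(\kappa_i\ge m/4)\ge3/4. \tag{A.3}$$

We drop the index $i$ when discussing one subject. For $1\le j<m$, let $h_j=t_{j+1}-t_j$ and $T_j=\tanh(\mu h_j/2)$. Set $T_0=T_m=1$ and $a_j=(T_{j-1}+T_j)/2$. Then
$$0\le a_j\le1,\qquad \sum_ja_j\le\min(m,1+\mu/2)\le Cw.$$

**Lemma A.1.** *If $f$ has a Lipschitz derivative, then*
$$\|f\|_i^2=\sum_{j=1}^ma_jf(t_j)^2+\sum_{j=1}^{m-1}\frac{\{f(t_{j+1})-f(t_j)\}^2}{2\sinh(\mu h_j)}, \tag{A.4}$$
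*and the last sum is at most $\|f'\|^2/(2\mu)$. Moreover,*
$$(\boldsymbol V^{-1}\boldsymbol f)_j=a_j\big\{f(t_j)+O(\|f'\|_\infty/\mu+\|f''\|_\infty/\mu^2)\big\}. \tag{A.5}$$

*Proof.* Put $\rho_j=e^{-\mu h_j}$. The Markov property of the AR(1) process gives
$$\boldsymbol x^T\boldsymbol V^{-1}\boldsymbol x=x_1^2+\sum_{j<m}\frac{(x_{j+1}-\rho_jx_j)^2}{1-\rho_j^2}.$$
The $j$th summand equals
$$\frac{(x_{j+1}-x_j)^2}{2\sinh(\mu h_j)}+\frac{T_j}2(x_j^2+x_{j+1}^2)+\frac12(x_{j+1}^2-x_j^2).$$
Summing gives (A.4). The bound on its last sum follows from $\sinh y\ge y$ and the Cauchy–Schwarz inequality.

Differentiating the quadratic form gives $(\boldsymbol V^{-1}\boldsymbol f)_j=a_jf(t_j)+F_{j-1}-F_j$. Here $F_0=F_m=0$ and
$$F_j=\frac{\psi(\mu h_j)}{2\mu}\cdot\frac{f(t_{j+1})-f(t_j)}{h_j},\qquad \psi(y)=\frac y{\sinh y}.$$
In both $F_{j-1}$ and $F_j$, replace the difference quotient by $f'(t_j)$. The error in each quotient is at most $\|f''\|_\infty$ times the corresponding gap. Now use
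$$0\le1-\psi(y)\le C\tanh(y/2),\qquad y\psi(y)\le C\tanh(y/2).$$
These also hold in the limit $y=\infty$, which represents the indices $0$ and $m$. This proves (A.5). ∎

We record two consequences. First, (A.2) and (A.4) give, for every subject,
$$\|\alpha_k-\alpha_k^*\|_i^2\le CJ. \tag{A.6}$$

Second, call nonrandom functions $f_1,\dots,f_K$ with Lipschitz derivatives *reference curves* if $\|(f_k-\alpha_k)^{(v)}\|_\infty=o(1)$ for $v=0,1,2$. The $\alpha_k^*$ are an example. For $i\in\mathcal G_k$, $l\ne k$ and $f=f_l-f_k$, (A.5) gives
$$\Gamma_{il}:=\tfrac12\|\boldsymbol Y_i-f_l\|_i^2-\tfrac12\|\boldsymbol Y_i-f_k\|_i^2=\tfrac12\|f\|_i^2-\varsigma_{il}N_{il}+o(w_i), \tag{A.7}$$
with $\|f\|_i^2\le Cw_i$. Here $\varsigma_{il}$ is the standard deviation of $\langle\boldsymbol\varepsilon_i,f\rangle_i$ given the visit times, and $N_{il}$ is standard normal and independent of those times. We will use that the eigenvalues of $\operatorname{Var}(\boldsymbol\varepsilon_i)$ lie between $\sigma^4/\omega^2$ and $\omega^2$.

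Next choose an integer $M=C_0J$, with $C_0$ a constant, such that $\|g'\|\le M\|g\|/2$ on $\mathcal S$. Divide $[0,1]$ into $M$ equal cells, and divide each cell into $B=\lceil m/M\rceil$ equal bins. Call a subject *regular* if every cell has at most $2m/M$ visits and more than $B/64$ occupied bins.

**Lemma A.2.** *A subject is regular with probability at least $1-CJe^{-cm/J}$. For a regular subject and all $g\in\mathcal S$, we have $\|g\|_i^2\ge cw_i\|g\|^2$. If also $\mu_i\ge J$, then $\|g\|_i^2\le Cw_i\|g\|^2$.*

*Proof.* By Chernoff's bound, a cell has between $B/4$ and $2m/M$ visits except with probability $2e^{-cm/M}$. Given such a count, the probability that the visits occupy at most $B/64$ bins is at most $2^B64^{-B/4}=2^{-B/2}$. A union bound over cells proves the first claim.

In a cell $I$ of a regular subject, select one visit from every second occupied bin. Consecutive selected visits are at least $1/(2m)$ apart. Since $\tanh$ is subadditive,
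$$\sum_{t_j\in I}a_j\ge(B/128-1)\tanh\{\mu/(4m)\}\ge cw/M.$$
We also have $\sum_{t_j\in I}a_j\le\min\{2m/M,\ 1+\mu/(2M)\}$, which is at most $Cw/M$ if $\mu\ge J$.

The step functions with values $\min_I|g(t)|$ and $\max_I|g(t)|$ on each cell are within $L_2$ distance $\|g'\|/M\le\|g\|/2$ of $t\mapsto|g(t)|$. Both norm bounds now follow from (A.4). For the upper bound, its last sum is at most $CJ^2\|g\|^2/\mu\le Cw\|g\|^2$. ∎

### A.2 Long gaps

The $m+1$ spacings $t_1,h_1,\dots,h_{m-1},1-t_m$ are uniformly distributed on the simplex (Pyke, 1965). Put $\nu=(\log m)^2$, and call a spacing *long* if it exceeds $\nu/m$. Let $Z$ be $h_1$ plus the total length of all other long spacings. Let $\mathcal E(x)$ be the event that $x\le h_1\le x+1/m$ and no other spacing is long.

**Lemma A.3.** *Uniformly for $0\le y\le2$, we have $\Pr(mZ\ge yL)\le n^{-y+o(1)}$. If $x\to0$, then $\Pr\{\mathcal E(x)\}\ge\frac12e^{-(1+o(1))mx}$.*

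*Proof.* Put $u=yL$, and assume $u\le m$. If $mZ\ge u$, some set of $d\le2+2L/\nu$ spacings has total length at least $u/m$. For a given set, this has probability
$$\Pr\{\operatorname{Bin}(m,u/m)<d\}\le d\,m^de^{d-u}.$$
There are at most $(m+1)^d$ sets of size $d$, and $d\log m=o(L)$. A union bound proves the first claim.

Since $\Pr(h_1\ge x)=(1-x)^m$, we have $\Pr(x\le h_1\le x+1/m)\ge(1-e^{-1})(1-x)^m$. Given $h_1$, the probability of another long spacing is at most $m(1-\nu/m)^{m-1}=o(1)$. ∎

**Lemma A.4.** *Let $q=1$ and $m\ge cL^{3/2}$. Suppose $i\in\mathcal G_k$ has $\mu_i\le CL$ and $Z_i\le2L/m$. Then, in (A.7),*
$$\|f\|_i^2=(1+o(1))\frac{\mu_ib_{kl}^2}2,\qquad \varsigma_{il}\le(\bar s_{kl}+o(1))\frac{Z_i}{h_{i1}}+C\mu_i\sqrt{\nu/m}.$$
*If no spacing other than $h_{i1}$ is long, then also $\varsigma_{il}\ge s_{kl}-o(1)$.*

*Proof.* Here $\mu=\theta/h_1\to\infty$ and $\mu\nu/m\to0$. All spacings tend to zero, and the long ones have total length $o(1)$. For every inner gap, $T_j\le\mu h_j/2$, with asymptotic equality if the gap is not long. The first claim follows from (A.4) by a Riemann sum.

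By (A.5), $\langle\boldsymbol\varepsilon,f\rangle_i=\sum_ja_jv_j\varepsilon_j$, where $v_j=\delta_{kl}(t_j)+o(1)$ is determined by the visit times. Thus
$$\langle\boldsymbol\varepsilon,f\rangle_i=\sum_{j=0}^m\frac{T_j}2(v_j\varepsilon_j+v_{j+1}\varepsilon_{j+1}),$$
where terms with index $0$ or $m+1$ inside the brackets are omitted. We split this sum into three parts.

- Since $T_1=T$, the terms $j=0,1,m$ together have variance $s_{kl}^2+o(1)$.
- Each other long gap has $T_j\le\theta h_j/(2h_1)$. Its term therefore has standard deviation at most $\{\theta\sigma\|\delta_{kl}\|_\infty\sqrt{(1+\phi)/8}+o(1)\}h_j/h_1$.
- The remaining terms together have variance at most $C\sum T_j^2\le C\mu^2\nu/m$.

The triangle inequality gives the upper bound.

If the second part is absent, all coefficients in the third part are $O(\mu\nu/m)=o(1)$. Its covariance with the first part is then $o(1)$, because the error autocovariances are summable. This gives the lower bound. ∎

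### A.3 Necessary conditions for recovery

Let $\hat\alpha_k$ minimize $\sum_{i\in\mathcal G_k}\|\boldsymbol Y_i-g\|_i^2$ over $\mathcal S$; this is the oracle estimator. Let $\bar\alpha_k$ minimize $E\|\alpha_k-g\|_i^2$ over $\mathcal S$.

**Proposition A.1.** *The $\bar\alpha_k$ are reference curves. Whp, the following hold for every $\lambda$ at which some global minimizer has the true partition.*

*(i) The fitted curves are the $\hat\alpha_k$.*

*(ii) With $f_k=\bar\alpha_k$, we have $\Gamma_{il}\ge(n_l-n_k)P-1$ for all $i\in\mathcal G_k$ and $l\ne k$.*

*(iii) We have $n_{\min}P\ge cL$. If $q=1$, then $n_{\min}P\ge(1-o(1))\omega^2L$.*

*Proof.* Lemma A.2 and (A.3) give $E\|g\|_i^2\ge cm\|g\|^2$ on $\mathcal S$. Since $\bar\alpha_k$ is a projection, (A.6) yields $\|\bar\alpha_k-\alpha_k^*\|^2\le CJ/m$. By (A.1) and (A.2),
$$\|(\bar\alpha_k-\alpha_k)^{(v)}\|_\infty\le CJ^{v+1}m^{-1/2}=o(1),\qquad v=0,1,2. \tag{A.8}$$

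By (A.1) and (A.5), the entries of $\boldsymbol V_i^{-1}\boldsymbol X_i$ are bounded by $L^C$ for every set of visit times. Chebyshev's inequality applied to the oracle normal equations gives $|\hat\alpha_k-\bar\alpha_k|\le n^{-1/3}$ whp. Also $\max_{i,j}|\varepsilon_{ij}|\le L$ whp. Replacing $\hat\alpha_k$ by $\bar\alpha_k$ therefore changes each subject's loss by $o(1)$.

(i) Let $z_1,\dots,z_K$ be the distinct fitted curves. Join $k$ and $l$ by an edge if $|z_k-z_l|<\tau\lambda$. Suppose some connected component contains an edge, and let $d_*>0$ be the length of its longest edge. Fix $k_0$ in this component, and replace each of its curves by $z_k+u(z_k-z_{k_0})$.

For small $|u|$, the penalty on each edge is quadratic in $u$. The penalty on any other pair cannot increase. Hence the objective, as a function of $u$, satisfies
$$Q(u)+Q(-u)-2Q(0)\le u^2d_*^2\,(nK^2L^C-n_{\min}^2/\tau)<0.$$
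This contradicts minimality, so every pair in different subgroups pays the maximal penalty $P$. Moving $z_k$ cannot increase the penalty, and therefore $z_k=\hat\alpha_k$.

(ii) Moving subject $i$ from $\hat\alpha_k$ to $\hat\alpha_l$ lowers the penalty by $(n_l-n_k+1)P$. The loss must increase by at least this amount.

(iii) Take $i$ in a smallest subgroup $\mathcal G_k$, and add a constant to its fitted curve alone. The penalty increases by at most $n_{\min}P$. Since $\boldsymbol V_i^{-1}\boldsymbol 1=(a_1,\dots,a_m)^T$, optimizing the constant and using (A.8) gives
$$\sqrt{2n_{\min}P}\ge\frac{|\langle\boldsymbol Y_i-\hat\alpha_k,1\rangle_i|}{\|1\|_i}\ge|W_i|-CJ,\qquad W_i=\frac{\sum_ja_j\varepsilon_{ij}}{(\sum_ja_j)^{1/2}}.$$
Note that $J=o(\sqrt L)$.

With probability at least $1/2$, a subject is regular and has $\kappa_i\ge m/4$. Then $\sum_ja_j\ge cm$, so the conditional variance of $W_i$ is at least $\sigma^2\sum_ja_j/m\ge c$. Taking the maximum over $\mathcal G_k$ gives $n_{\min}P\ge cL$ whp.

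If $q=1$, consider the event that $h_1\le m^{-4}$ and all other inner gaps exceed $m^{-3}$. Its probability is at least $cm^{-3}=n^{-o(1)}$. On this event $a_j=1-o(1)$ for $j\ge3$. The autocovariances are nonnegative, so $W_i$ has conditional variance at least $(1-o(1))\omega^2$. The maximum of $W_i^2$ over these $n^{1-o(1)}$ subjects is whp at least $(2-o(1))\omega^2L$. ∎

### A.4 Sufficient conditions for recovery

**Proposition A.2.** *There is a constant $A$ with the following property. Let $m\ge L$, and choose $\lambda$ by (4.2) with fixed $0<\eta\le1$. Suppose that whp:*

*(a) all subjects are regular and $w_i\ge\underline w_n$, where $J^{3/2}\log L=o(\underline w_n)$;*

*(b) at most $n/L$ subjects have $w_i<AL$;*

*(c) each such subject $i\in\mathcal G_k$ satisfies, with reference curves $\alpha_k^*$ and some fixed $c_1>0$,*
$$\Gamma_{il}\ge(n_l-n_k)P+c_1w_i\qquad(l\ne k). \tag{A.9}$$

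*Then the estimator succeeds.*

*Proof.* Let $\tilde g_i$ be the spline minimizing subject $i$'s loss. Its excess loss at $g$ is $e_i(g)=\frac12\|g-\tilde g_i\|_i^2$. Put $J'=J\log L$, so that $J'=o(L)$ and $J'=o(w_i)$. Note that $nP\asymp L$.

*Step 1: individual losses.* For $g\in\mathcal S$, (A.1), (A.5) and Lemma A.2 give
$$\|\boldsymbol V_i^{-1}\boldsymbol g\|_2\le\Big(\sum_ja_j^2g(t_j)^2\Big)^{1/2}+C\sqrt{w_i}\Big(\frac{J^{3/2}}{\mu_i}+\frac{J^{5/2}}{\mu_i^2}\Big)\|g\|\le(1+o(1))\|g\|_i.$$
Hence $\langle\boldsymbol\varepsilon_i,g\rangle_i$ has conditional variance at most $(1+o(1))\omega^2\|g\|_i^2$. The squared norm of the projection of $\boldsymbol\varepsilon_i$ on $\mathcal S$ is thus stochastically at most $(1+o(1))\omega^2\chi_S^2$.

We use $\Pr(\chi^2_S\ge S+2\sqrt{Sx}+2x)\le e^{-x}$ (Laurent and Massart, 2000), together with $S=o(L)$, (A.6) and Markov's inequality. Writing $k(i)$ for the subgroup of $i$, we get whp
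$$\max_ie_i(\alpha_{k(i)}^*)\le(1+o(1))\omega^2L,\qquad \sum_ie_i(\alpha_{k(i)}^*)\le nJ'. \tag{A.10}$$
For $l\ne k(i)$, Lemma A.2 now gives $\sqrt{2e_i(\alpha_l^*)}\ge c\sqrt{w_i}-C\sqrt L$. If $A$ is large, (A.9) therefore also holds for subjects with $w_i\ge AL$, after decreasing $c_1$ if necessary.

By (A.3), whp at least half of each subgroup has $w_i\ge cm$. The rest of the proof is deterministic.

*Step 2: a center for each subgroup.* Let $(\hat g_i)$ be a global minimizer. One exists because every $e_i$ is coercive. Since $p$ is concave and nondecreasing with $p(0)=0$, the function $d(f,g)=p(|f-g|)$ is a metric bounded by $P$.

Replacing $\hat g_i$ by $\tilde g_i$ shows that $e_i(\hat g_i)\le nP$. If $w_i\ge AL$, it follows that $\|\hat g_i-\alpha_{k(i)}^*\|\le C/\sqrt A$. For large $A$, any two such subjects in different subgroups are at $d$-distance $P$, since $\lambda\to0$. At most $n^2/L$ other pairs lie in different subgroups. Comparing the objective with its value at $(\alpha_{k(i)}^*)$ gives
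$$\sum_ie_i(\hat g_i)+\sum_k\sum_{i<j\in\mathcal G_k}d(\hat g_i,\hat g_j)\le nJ'+n^2P/L\le CnJ'. \tag{A.11}$$

Choose $z_k\in\{\hat g_i:i\in\mathcal G_k\}$ to minimize $R_k=\sum_{j\in\mathcal G_k}d(z_k,\hat g_j)$. Averaging over the possible choices gives
$$\frac{n_k}2R_k\le\sum_{i<j\in\mathcal G_k}d(\hat g_i,\hat g_j). \tag{A.12}$$
Thus $R:=\sum_kR_k\le CJ'$.

Let $\mathcal B_k=\{g:|g-z_k|<\tau\lambda\}$. All but $R/P=o(n)$ members of $\mathcal G_k$ have $\hat g_j\in\mathcal B_k$. By (A.10) and (A.11), one of them also has $w_j\ge cm$ and $e_j(\hat g_j)+e_j(\alpha_k^*)\le CJ'$. Since $\lambda^2\asymp L/n=o(1/m)$, we obtain
$$\|g-\alpha_k^*\|\le C\sqrt{J'/m}\qquad(g\in\mathcal B_k).$$
In particular, the balls are separated by a positive constant. For every $i$, every $l$ and every $g\in\mathcal B_l$,
$$|e_i(g)-e_i(\alpha_l^*)|\le C\sqrt{w_iJ'/m}\,(\sqrt L+\sqrt{w_i})=o(w_i). \tag{A.13}$$
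Also, $\|z_k-\alpha_k^*\|_i\le C\sqrt{J'}$, so (A.10) gives
$$e_i(z_{k(i)})\le(1+o(1))\omega^2L. \tag{A.14}$$

*Step 3: each subject lies in its own ball.* Let $i\in\mathcal G_k$. Replacing $\hat g_i$ by $z_k$ cannot lower the objective. The triangle inequality for $d$ gives
$$e_i(\hat g_i)+\sum_ln_l\,d(\hat g_i,z_l)\le e_i(z_k)+(n-n_k)P+2R.$$
If $\hat g_i$ lies in none of the balls, then $e_i(z_k)\ge n_kP-2R$. This contradicts (4.2) and (A.14). If $\hat g_i\in\mathcal B_l$ with $l\ne k$, then
$$e_i(\hat g_i)-e_i(z_k)\le(n_l-n_k)P+2R.$$
This contradicts (A.9) and (A.13), because $R=o(w_i)$. Hence $\hat g_i\in\mathcal B_k$.

*Step 4: each subgroup is fused.* Replace every $\hat g_j$, $j\in\mathcal G_k$, by $z_k$. Penalties between subgroups do not change. By (A.12) and $p(x)\ge\lambda x/2$ on $[0,\tau\lambda]$, the penalty falls by at least
$$\frac{n_k\lambda}4\sum_{j\in\mathcal G_k}|\hat g_j-z_k|.$$
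By convexity, Lemma A.2 and (A.14), the loss rises by at most $C\sqrt{mL}\sum_{j\in\mathcal G_k}|\hat g_j-z_k|$. Since $n_k\lambda\asymp\sqrt{nL}$ and $m=o(n)$, this sum must vanish.

Every global minimizer therefore has the true partition. All penalties between subgroups equal $P$, so its fitted curves are the uniquely defined $\hat\alpha_k$. ∎

### A.5 Proof of the Theorems

*Proof of Theorem 1(i).* Here $m\ge cL^{3/2}$. Choose $\eta$ with $(1+\eta)^2<1+\epsilon$, and use the reference curves $\alpha_k^*$. We verify the conditions of Proposition A.2.

Put $U_i=mZ_i/L$. It is independent of $N_{il}$, and $\Pr\{(N_{il})_+^2/(2L)\ge y\}\le n^{-y}$. Apply Lemma A.3 on a finite grid of mesh $\eta/4$, and take a union bound. Whp,
$$U_i+\frac{(N_{il})_+^2}{2L}\le1+\eta\qquad\text{for all }i,l. \tag{A.15}$$
In particular, $w_i\ge cm/L\ge cm^{1/3}$. Since $m/J\ge cL^{9/7}$, Lemma A.2 shows that all subjects are regular whp. This proves (a). Condition (b) follows from Markov's inequality and
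$$\Pr(w_i<AL)\le e^{-\theta m/(AL)}\le e^{-c\sqrt L}.$$

For (c), take $i\in\mathcal G_k$ with $w_i=\mu_i<AL$. Observe that
$$1\le\frac{Z_i}{h_{i1}}=\frac{\mu_iU_iL}{\theta m},\qquad \nu L/m\to0.$$
Combining (4.2), (A.7), (A.15) and Lemma A.4 gives
$$\frac{\Gamma_{il}-|n_l-n_k|P}{\mu_i}\ge\frac{b_{kl}^2}4-\frac{U_i}{\theta m}\Big\{(1+\eta)D_{kl}L^2+\bar s_{kl}\sqrt{2(1+\eta-U_i)}\,L^{3/2}\Big\}-o(1).$$
Take $y=U_i/(1+\eta)$ in the definition of $\bar m_n$. The right side is then at least
$$\frac{b_{kl}^2}4\Big\{1-\frac{(1+\eta)^2}{1+\epsilon}\Big\}-o(1),$$
which is bounded away from zero. This proves (c). ∎

*Proof of Theorem 1(ii).* Use the reference curves $\bar\alpha_k$. An event of probability at least $n^{-1+c}$ per subject occurs whp for some member of each subgroup. By passing to subsequences, it suffices to treat two cases.

*Case 1: $m\le c_0L^{3/2}$.* Choose $k\ne l$ with $n_l\ge n_k$, and $t_0\in(0,1)$ with $\delta_{kl}(t_0)\ne0$. Put $x=\min\{L/(8m),m^{-1/4}\}$. Then $x\to0$ and $mx\to\infty$.

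Consider the event that $(t_0,t_0+x)$ contains no visit and that, after deleting this interval and rescaling to $[0,1]$, the visits satisfy $\mathcal E(x)$. Given the first requirement, the rescaled visits are again uniform. By Lemma A.3, the event has probability at least $n^{-1/4-o(1)}$.

On this event, $h_1=(1+o(1))x$, so $\mu_i\to\infty$. There is also a gap $h_j\ge x$ with $t_j\to t_0$, so $a_j\ge c$. By (A.5), the $j$th entry of $\boldsymbol V_i^{-1}\boldsymbol f$ is bounded away from zero. Hence $\varsigma_{il}\ge c$, with $c$ not depending on $c_0$.

Independently, $N_{il}\ge\sqrt L$ with probability $n^{-1/2-o(1)}$. By (A.7), whp some $i\in\mathcal G_k$ has
$$\Gamma_{il}\le C/x-c\sqrt L\le(8Cc_0-c+o(1))\sqrt L.$$
For small $c_0$, this contradicts Proposition A.1(ii) at every $\lambda$. The same calculation applies with the true curves as reference curves, which proves the remark after Theorem 1.

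*Case 2: $c_0L^{3/2}\le m\le(1-\epsilon)\underline m_n$.* Choose $k,l,y$ attaining (4.1), with $n_l\ge n_k$. The expression being maximized is increasing on $[0,2/3]$, so $y\ge2/3$. Put
$$H=D_{kl}L+s_{kl}\sqrt{2(1-y)L}=\frac{\theta b_{kl}^2\,\underline m_n}{4yL}\ge c\sqrt L,\qquad x=(1-\epsilon/2)\frac{yL}m.$$
The event $\mathcal E(x)\cap\{N_{il}\ge\sqrt{2(1-y)L}\}$ has probability at least
$$n^{-(1-\epsilon/2)y-(1-y)-o(1)}\ge n^{-1+\epsilon/3-o(1)}.$$
It therefore occurs whp for some $i\in\mathcal G_k$. For this subject,
$$\frac{\mu_ib_{kl}^2}4\le\frac{1-\epsilon}{1-\epsilon/2}H\le(1-\epsilon/2)H.$$
Since $H=O(L)$, Lemma A.4 applies. Together with (A.7), it gives
$$\Gamma_{il}\le(1-\epsilon/2)H-s_{kl}\sqrt{2(1-y)L}+o(H)=D_{kl}L-(\epsilon/2-o(1))H.$$
However, if a global minimizer at any $\lambda$ had the true partition, Proposition A.1(ii)–(iii) would give $\Gamma_{il}\ge D_{kl}L-o(H)$. This is a contradiction. ∎

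*Proof of Theorem 2.* In case (i), both $\underline m_n$ and $\bar m_n$ equal $m_n^*+o(L^2)$. In case (ii), $D_{kl}L^2=o(L^{3/2})$ and $\max_yy\sqrt{2(1-y)}=(2/3)^{3/2}$, so both equal $m_n^*+o(L^{3/2})$. Apply Theorem 1. ∎

*Proof of Theorem 3.* (i) For large $C$, all subjects are regular whp by Lemma A.2, and $m\ge\max(A,1)L$. Put $x=\theta q/(AL)$. If $x\ge1$, then $\mu_i\ge AL$ automatically. Otherwise, the assumption on $m$ gives $mx\ge\max(2q,16L)$, and
$$\Pr(\mu_i<AL)=\Pr\{\operatorname{Bin}(m,x)<q\}\le e^{-mx/8}\le n^{-2}.$$
Thus whp every subject has $w_i\ge AL$. Since $J^{3/2}\log L=o(L)$, Proposition A.2 applies, and its conditions (b) and (c) are automatic. For $\kappa_i=m$, (A.3) is trivial and $w_i=\min(\theta,1)m$, so the same argument applies.

(ii) Choose $k,l$ with $\pi_k<\pi_l$, and use the reference curves $\bar\alpha_k$. By Proposition A.1, recovery requires $\Gamma_{il}\ge c_2L$ for every $i\in\mathcal G_k$, for some constant $c_2>0$. By (A.7), $\Gamma_{il}\le Cw_i$ whenever $N_{il}\ge0$, and this event has probability $1/2$ independently of the visit times. There is therefore a constant $c_3\in(0,1/2)$ such that any member of $\mathcal G_k$ with $w_i\le c_3L$ and $N_{il}\ge0$ prevents recovery.

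If $m\le c_3L$, every subject has $w_i\le c_3L$, and the estimator fails. Otherwise, take $c\le c_3/2$, so that the assumption implies $m\le2cL^2/q$. Put $x=c_3L/(2m)<1/2$. Then
$$\Pr(h_1\ge x)=(1-x)^m\ge e^{-2mx}\ge n^{-1/2}.$$
On this event, $w_i\le\theta q/x\le4\theta cL/c_3$, which is at most $c_3L$ for small $c$. Whp, some member of $\mathcal G_k$ has both $h_1\ge x$ and $N_{il}\ge0$. Hence the estimator fails. ∎
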